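# Entanglement and the second-order cost of simulating one classical channel by another

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many uses of a classical discrete memoryless channel are needed to simulate $n$ uses of another, within a fixed total variation error. For symmetric channels, one of which is noiseless, it is known that common randomness, entanglement and non-signalling correlations give the same first- and second-order terms. We show that, when both channels are noisy, entanglement is equivalent to neither of the other two resources.

First, we construct a pair of symmetric $12\times12$ channels from the magic square game and determine its second-order term under all three kinds of assistance. With entanglement, $n$ uses of the first channel simulate $n$ uses of the second exactly. With common randomness the smallest error tends to $1/e$, any smaller fixed positive error requires order $\sqrt n$ additional uses, and exact simulation requires at least order $n$ additional uses.

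Second, we consider a binary erasure resource and a binary symmetric target with equal ratios of dispersion to capacity. Non-signalling codes are known to have vanishing error at the capacity ratio. We prove that the error of entanglement-assisted codes stays bounded away from zero.

## 1 Introduction

Alice holds a string $x\in\mathcal X^n$. Bob has to produce a random string whose law is within $\epsilon$, in total variation, of $W^{\otimes n}(\cdot\mid x)$, where $W$ is a *target* channel. Their only link is $m$ uses of a *resource* channel $K$. Both channels are classical, discrete and memoryless. The parties may also share unlimited common randomness (CR), entanglement (EA), or a non-signalling correlation (NS). We write $\epsilon_{\rm CR}(m,n)\ge\epsilon_{\rm EA}(m,n)\ge\epsilon_{\rm NS}(m,n)$ for the smallest errors.

By the reverse Shannon theorem [1], the first-order cost is the capacity ratio $C(W)/C(K)$. Much more is known when one channel is noiseless. For symmetric channels of positive dispersion, the smallest simulation codebook [2] and the largest channel code [3] satisfy
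$$\log M^*_\epsilon(W^{\otimes n})=nC(W)+\sqrt{nV(W)}\,\Phi^{-1}(1-\epsilon)+O(\log n),$$
$$\log N^*_\epsilon(K^{\otimes m})=mC(K)-\sqrt{mV(K)}\,\Phi^{-1}(1-\epsilon)+O(\log m).$$
Lungu, Wagner and Kontoyiannis [4] found the logarithmic term in the first expansion and showed that, as in the second, it is decided by whether the channel is singular. In both problems the first two terms are unchanged by non-signalling assistance [2, 5], and hence by entanglement.

For two noisy channels, the corresponding regime is
$$\frac{mC(K)-nC(W)}{\sqrt n}\to b\in\mathbb R,\qquad \sigma^2:=V(W),\qquad \tau^2:=\frac{C(W)}{C(K)}V(K).\tag{1}$$
Oufkir and Berta [6] recently solved the non-signalling problem. For symmetric channels of positive dispersion their result reads
$$\epsilon_{\rm NS}(m,n)\to\sup_{v}\Big[\Phi\Big(\frac{v-b}{\tau}\Big)-\Phi\Big(\frac v\sigma\Big)\Big].\tag{2}$$
They gave pairs for which common randomness attains (2). They also showed that it does not for an erasure resource and a binary symmetric target with $\sigma=\tau$ and $b=0$. Their results leave open whether entanglement always performs like common randomness, or always like non-signalling correlations.

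In this work we rule out both possibilities; see Table 1. Theorem 4.2 gives an explicit pair for which entanglement attains (2) for every $b$, and computes the strictly larger error with common randomness. Theorem 5.1 shows that entanglement does not attain (2) in the erasure example of [6].

| Resource → target | CR | EA | NS |
|---|---|---|---|
| Even → odd magic-square channel | $\mathbf{1/e}$ | $\mathbf 0$ | $0$ |
| Binary erasure → binary symmetric, $\sigma=\tau$ | positive [6] | **positive** | $0$ [6] |

*Table 1: Limiting error at the capacity ratio ($b=0$). "Positive" refers to the lower limit.*

The common-randomness part rests on Theorem 3.4. It applies to symmetric channels with positive entries and distinct rows that fail a finite matching condition. The precise condition matters here. Our two channels have the same entries and the same information-density law, and only a parity obstruction separates them.

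Entanglement is known to help in zero-error communication [7, 8] and over multiple-access channels [9]. Our channels adapt the quantum-isomorphic graphs that Atserias et al. [10] built from the Mermin–Peres magic square [11]. The matching condition is a variant of the condition for uncoded transmission in [12]. The proof of Theorem 5.1 borrows the auxiliary variable of Reznic, Feder and Zamir [13], which is also used in the classical converses of [14] and [6].

## 2 Notations, definitions and problem setup

### 2.1 Notations and definitions

Alphabets are finite and logarithms are natural. We write $h$ for the binary entropy, $d$ for the Hamming distance, $\|\cdot\|$ for the $\ell_1$ norm of p.m.f.s, and $\Phi,\varphi$ for the standard normal distribution function and density. For a string $z$, $z_R$ is its restriction to $R$, and $z_{\sim j}$ omits coordinate $j$. An *$s$-random set* contains each index independently with probability $s$. Conditioning on $X_T$, for a random set $T$, includes conditioning on $T$.

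The target is $W\in\mathcal P(\mathcal Y\mid\mathcal X)$ and the resource is $K\in\mathcal P(\mathcal Z\mid\mathcal A)$. Their rows are $W_x$ and $K_a$, and their output laws under uniform inputs are $Q_W$ and $Q_K$. We use the same symbols for memoryless extensions. The information densities are
$$\ell(x,y)=\log\frac{W(y\mid x)}{Q_W(y)},\qquad t(a,z)=\log\frac{K(z\mid a)}{Q_K(z)}.$$
All channels below are symmetric in the sense of Gallager, as in [4]. The law of the single-letter information density is then the same for every input letter. Its mean is the capacity $C$ and its variance is the dispersion $V$.

**Definition 2.1.** A symmetric channel is *regular* if its entries are positive, it has at least two rows, and its rows are distinct. Such a channel is nonsingular and has $C,V>0$.

**Definition 2.2.** A regular channel $K$ is *matched* to a regular channel $W$ if there are a nonconstant map $\alpha:\mathcal X\to\mathcal A$ and a map $\omega:\mathcal Z\to\mathcal Y$ such that
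$$\log K(z\mid\alpha(x))-\log W(\omega(z)\mid x)$$
is the sum of a function of $x$ and a function of $z$. Otherwise the pair is *unmatched*.

Let $\theta_y(x)=W(y\mid x)/\sum_{x'}W(y\mid x')$, and let $\mathcal F=\{\theta_y:y\in\mathcal Y\}$ be the set of posteriors of $W$. A match exists exactly when, for some nonconstant $\alpha$ and some prior on $\mathcal X$, all posteriors of the channel $x\mapsto K_{\alpha(x)}$ lie in $\mathcal F$.

### 2.2 Problem setup

**Definition 2.3.** An *NS code* is a conditional p.m.f. $N(a,y\mid x,z)$, with $x\in\mathcal X^n$, $y\in\mathcal Y^n$, $a\in\mathcal A^m$ and $z\in\mathcal Z^m$, whose $a$-marginal does not depend on $z$ and whose $y$-marginal does not depend on $x$.

It is an *EA code* if $a$ and $y$ are the outcomes of local measurements, chosen according to $x$ and $z$ respectively, on a shared state of any finite dimension. It is a *CR code* if it is a mixture, indexed by a shared variable $U$, of deterministic codes $a=f(x)$, $y=g(z)$.

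The code simulates the channel $\tilde W(y\mid x)=\sum_{a,z}N(a,y\mid x,z)K(z\mid a)$. Its error is $\max_x\frac12\|\tilde W_x-W_x\|$. The quantities $\epsilon_{\rm CR},\epsilon_{\rm EA},\epsilon_{\rm NS}$ are the infima of the error over the three classes.

In converse arguments the input $X$ is uniform. We abbreviate $\ell=\ell(X,Y)$ and $t=t(A,Z)$, and set
$$\bar\ell=\frac{\ell-nC(W)}{\sqrt n},\qquad \bar t=\frac{t-nC(W)}{\sqrt n}.$$
By symmetry, $\bar t$ is independent of $(U,X,A)$. In the regime (1) its law tends to $\mathcal N(b,\tau^2)$. Under the target channel, the law of $\bar\ell$ tends to $\mathcal N(0,\sigma^2)$.

**Lemma 2.4.** *For every NS code and every positive p.m.f. $\tilde Q$ on $\mathcal Z^m$,*
$$\mathbb P\Big(\ell>\log\frac{K(Z\mid A)}{\tilde Q(Z)}+\log n\Big)\le\frac1n.$$

*Proof.* Since $|\mathcal X|^{-n}e^{\ell(x,y)}=\prod_i\theta_{y_i}(x_i)$, the non-signalling condition gives
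$$\mathbb E\Big[e^{\ell}\frac{\tilde Q(Z)}{K(Z\mid A)}\Big]\le\sum_{z,y}\tilde Q(z)N(y\mid z)\sum_x\prod_i\theta_{y_i}(x_i)=1.$$
Apply Markov's inequality. ∎

## 3 Common randomness: Exact asymptotics for unmatched channels

To attain (2), a code must deliver an informative output when the resource behaves well, and a slightly less informative one when it behaves badly. We show that, for an unmatched pair, a CR code cannot do this. Once $U$ and $X$ are fixed, it operates at a single information level, and it fails when $t$ drops below that level.

The first step says that a nearly lossless code must allow Bob to recover the input of the resource. It is proved in the Appendix.

**Lemma 3.1.** *Let $K,W$ be regular and unmatched, and let $m/n$ tend to a positive finite limit. For each $n$, let $(f,g)$ be a deterministic code and let $(X,\tilde Z)$ have a law $\mu$ on $\mathcal X^n\times\mathcal Z^m$. Suppose that*
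$$D\big(\mu\,\big\|\,|\mathcal X|^{-n}K(z\mid f(x))\big)=o(n),\qquad \mathbb E\,\ell(X,g(\tilde Z))\ge mC(K)-o(n).$$
*Then there are maps $\hat a:\mathcal Z^m\to\mathcal A^m$ with $\mathbb E\,d(\hat a(\tilde Z),f(X))=o(n)$.*

The next one-shot bound shows that, if the input can be recovered from some poor outputs, then typical outputs carry little more information than those. Its proof follows the smoothing-out method of [15].

**Lemma 3.2.** *Let $K$ be regular, $\hat a:\mathcal Z^m\to\mathcal A^m$, and $\xi,\zeta\in(0,1)$. There is a positive p.m.f. $\tilde Q$ with the following property. If $a\in\mathcal A^m$, $\lambda\in\mathbb R$, and the set*
$$E=\{z:\ t(a,z)\le\lambda,\ d(\hat a(z),a)\le\xi^2m\}$$
*has $K_a(E)\ge p>0$, then*
$$\mathbb E_{K_a}\Big[\Big(\log\frac{K(Z\mid a)}{\tilde Q(Z)}-\lambda\Big)^+\Big]\le\frac2\zeta\log\frac1p+(|\mathcal A|+1)\xi\zeta m+1.$$

*Proof.* Define the kernel
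$$M(z\mid z')=\prod_j\Big[(1-\zeta)\mathbb I\{z_j=z'_j\}+\zeta\sum_{a'\in\mathcal A}\xi^{\mathbb I\{a'\ne\hat a_j(z')\}}K(z_j\mid a')\Big].$$
Its total mass $M_0$ does not depend on $z'$ and is at most $e^{|\mathcal A|\xi\zeta m}$. Put $\tilde Q(z)=M_0^{-1}\sum_{z'}Q_K(z')M(z\mid z')$.

Draw $Z'\sim K_a$ and a $\zeta$-random set $R$. Obtain $Z$ from $Z'$ by redrawing each coordinate $j\in R$ from $K_{a_j}$. Let $D$ count the $j\in R$ with $\hat a_j(Z')\neq a_j$, and let $\Gamma(z)=\mathbb E[\mathbb I_E(Z')\xi^{-D}\mid Z=z]$. In $\tilde Q$, keep only the terms with $z'\in E$ and $a'=a_j$. With the Cauchy–Schwarz inequality this gives
$$\frac{M_0\tilde Q(z)}{K(z\mid a)}\ge e^{-\lambda}\,\mathbb E[\mathbb I_E(Z')\xi^{D}\mid Z=z]\ge e^{-\lambda}\,\frac{\mathbb P(Z'\in E\mid Z=z)^2}{\Gamma(z)}.$$

We have $\mathbb E\Gamma(Z)\le(1+\zeta/\xi)^{\xi^2m}\le e^{\xi\zeta m}$, so $\mathbb E(\log\Gamma(Z))^+\le\xi\zeta m+1$ by Jensen's inequality. Reverse hypercontractivity [16] states that, for any product measure and $\zeta$-resampling,
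$$\mathbb E\log\mathbb P(Z'\in E\mid Z)\ge\zeta^{-1}\log\mathbb P(Z'\in E).$$
Combining these bounds proves the lemma. ∎

**Lemma 3.3.** *Let $K,W$ be regular and unmatched, and let $m/n$ tend to a positive finite limit. Let $r_n\ge mC(K)-o(n)$, and let $p_n\le\frac12$ satisfy $\log(1/p_n)=o(n)$. For a deterministic code and a function $\lambda:\mathcal X^n\to\mathbb R$, put*
$$\mathcal G=\{x:\ \mathbb P(\ell\ge r_n,\ t\le\lambda(x)\mid X=x)\ge p_n\}.$$
*Then, for every $\gamma>0$, uniformly over codes and functions $\lambda$,*
$$\mathbb P\Big(X\in\mathcal G,\ \ell>\lambda(X)+\gamma\sqrt{n\log(1/p_n)}\Big)\to0.$$

*Proof.* It suffices to treat an arbitrary sequence of codes and functions along which $\mathbb P(X\in\mathcal G)$ is bounded away from zero. Define $\mu$ by drawing $x$ uniformly from $\mathcal G$, and then drawing the output conditionally on $\{\ell\ge r_n,\ t\le\lambda(x)\}$. The relative entropy in Lemma 3.1 is at most $\log(1/p_n)+O(1)$, so that lemma provides $\hat a$.

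Let $\xi\to0$ sufficiently slowly. By Markov's inequality, for all but a vanishing fraction of $x\in\mathcal G$, the set $E$ of Lemma 3.2 with $a=f(x)$ and $\lambda=\lambda(x)$ has probability at least $p_n/2$. Moreover, $\zeta=\sqrt{\log(2/p_n)/(\xi m)}$ is less than $1$. For these $x$, the bound of Lemma 3.2 is $o(\sqrt{n\log(1/p_n)})$. Markov's inequality and Lemma 2.4 finish the proof. ∎

**Theorem 3.4.** *Let $K,W$ be regular and unmatched, and assume (1). Write $\Psi(v)=\Phi((b-v)/\tau)$ and $\mathsf g=\mathcal N(0,\sigma^2)$. Then*
$$\epsilon_{\rm CR}(m,n)\to1-\Phi(v^*/\sigma),\qquad\text{where}\quad\int_{-\infty}^{v^*}\frac{\mathsf g(dv)}{\Psi(v)}=1.$$

Since $0<\Psi<1$ and $\Psi(-\infty)=1$, the equation has a unique finite solution.

*Proof.* We start with achievability, which concatenates a simulation code and a channel code at a random rate.

Fix $v_0<v_1<\dots<v_k<v^*$. Let $W_{x,r}$ be the restriction of $W_x$ to $\{v_{r-1}<\bar\ell\le v_r\}$. Its mass $w_r$ does not depend on $x$ and tends to $\mathsf g((v_{r-1},v_r])$. If the partition is fine enough, then $\sum_rw_r/\Psi(v_r)\le1$ for large $n$. The common randomness selects $r$ with probability $w_r/\Psi(v_r)$. With the remaining probability the parties act arbitrarily.

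Given $r$, put $B_r=\exp(nC(W)+v_r\sqrt n)$. The parties share $\lceil nB_r\rceil$ independent samples from $Q_W$. Alice accepts a sample $y$ with probability $W_{x,r}(y)/(B_rQ_W(y))\le1$. Some sample is accepted with probability at least $1-e^{-nw_r}$, and the first accepted sample has law $W_{x,r}/w_r$.

Alice sends its index with a channel code of maximal error probability $1-\Psi(v_r)+o(1)$, which exists by [3]. Therefore $\tilde W_x\ge(1-o(1))\sum_rW_{x,r}$ pointwise, and the error is at most $1-\sum_rw_r+o(1)$. Now let $v_0\to-\infty$ and $v_k\to v^*$.

For the converse, fix $B,\gamma>0$ and $p\in(0,\frac12)$. Let $\Lambda=\Lambda(U,X)$ be the least $v$ such that
$$\mathbb P(\bar\ell\ge-B,\ \bar t\le v\mid U,X)\ge p,$$
with $\Lambda=\infty$ if there is none. By definition, $\mathbb P(\bar\ell\ge-B,\ \bar t<\Lambda)\le p$. Lemma 3.3, applied for each value of $U$, gives $\mathbb P(\bar\ell>\Lambda+\gamma)\to0$.

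Thus, outside an event of probability $p+o(1)$, the condition $|\bar\ell|\le B$ implies $\bar\ell-\gamma\le\Lambda\le\bar t$. Also, $\mathbb P(\bar t\ge\Lambda\mid U,X)=\Psi(\Lambda)+o(1)$ uniformly, and $\Psi$ is decreasing and $\tau^{-1}$-Lipschitz. Hence
$$\mathbb E\frac{\mathbb I\{|\bar\ell|\le B\}}{\Psi(\bar\ell)}\le\mathbb E\frac{\mathbb I\{\bar t\ge\Lambda\}}{\Psi(\min\{\Lambda+\gamma,B\})}+\frac{p+o(1)}{\Psi(B)}\le1+\frac{\gamma/\tau+p+o(1)}{\Psi(B)}.$$
As $p$ and $\gamma$ are arbitrary, the left side is at most $1+o(1)$.

Let $\nu$ be the pointwise minimum of the laws of $\bar\ell$ under the code and under the target. If the code has error $\epsilon$, then $\nu$ has mass at least $1-\epsilon$. For any $v'$ we have
$$1\le\frac{\Psi(v')}{\Psi(v)}+\Big(1-\frac{\Psi(v')}{\Psi(v)}\Big)^+.\tag{3}$$
Integrate (3) against $\nu(dv)$ on $[-B,B]$, with $v'=v^*$. Bound the first term using the code and the second using the target. Letting $n\to\infty$ and then $B\to\infty$ gives
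$$\limsup(1-\epsilon)\le\Psi(v^*)+\int_{-\infty}^{v^*}\Big(1-\frac{\Psi(v^*)}{\Psi(v)}\Big)\mathsf g(dv)=\Phi(v^*/\sigma).\qquad∎$$

## 4 Nonsingular channels for which entanglement helps

Call a vector in $\{\pm1\}^3$ *even* if the product of its entries is $1$, and *odd* otherwise. An input to either of our channels is a row $r$ of a $3\times3$ grid, filled with an even vector $u$. The channel picks a uniform column $c$ and copies the cell $(r,c)$, flipping it with probability $q\in(0,\frac12)$. It then fills the rest of the column uniformly at random, subject to a parity constraint, and outputs $c$ together with the column $v$. The transition probability from $(r,u)$ to $(c,v)$ is therefore
$$\tfrac1{12}\big(1+(1-2q)\,u_cv_r\big).\tag{4}$$

In the resource $K$ the column is even, and in the target $W$ it is odd. Each channel has 12 inputs and 12 outputs. Every row and column of its matrix contains each of the two values in (4) six times, and both channels are regular. Their information densities have the same law as for the binary symmetric channel, so both have
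$$C=\log2-h(q),\qquad V=q(1-q)\log^2\frac{1-q}{q}.$$

To turn an even column into an odd one, Bob must change some cell, but he does not know which cell carries the signal. The next lemma shows that no classical relabelling avoids this difficulty, even one that merges symbols.

**Lemma 4.1.** *The even channel $K$ is not matched to the odd channel $W$.*

*Proof.* Identify each symbol with the $3\times3$ matrix that has the given row or column and zeros elsewhere. Call the four symbols of an alphabet that occupy the same row, or the same column, a *tetrad*. In each alphabet:

- every symbol has squared Euclidean norm $3$, and a uniformly chosen symbol has mean $0$ and covariance $\frac13I_9$;
- each tetrad sums to zero, and these three relations span all linear relations among the symbols.

By the second fact, two multisets of four symbols with the same sum are either equal or both tetrads.

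The logarithm of (4) is a nonconstant affine function of the inner product of input and output, and it is the same function for both channels. Suppose that $(\alpha,\omega)$ is a match, and let $\bar\alpha,\bar\omega$ be the means of the two maps. Centring in $x$ and in $z$ gives
$$\langle\alpha(x)-\bar\alpha,z\rangle=\langle x,\omega(z)-\bar\omega\rangle\quad\text{for all }x,z.\tag{5}$$
Hence $\alpha(x)=\bar\alpha+Mx$ and $\omega(z)=\bar\omega+M^{\mathsf T}z$ for some $9\times9$ matrix $M$. In particular, each map has the same mean on all three tetrads. Averaging squared norms shows that $\bar\alpha$ and $\bar\omega$ both have squared norm $3-\frac13\operatorname{tr}M^{\mathsf T}M$.

Suppose first that $\bar\alpha=\bar\omega=0$. Then both maps carry tetrads onto tetrads. The sums of two distinct members of a tetrad are $\pm2$ times the three unit matrices of its row or column. So $M$ and $M^{\mathsf T}$ both send unit matrices to signed unit matrices, and $M$ has nine nonzero entries.

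Since $M$ sends even rows to even rows, the product of these nine entries is $1$. Since $M^{\mathsf T}$ sends even columns to odd columns, the same product is $(-1)^3$. This is a contradiction.

Suppose now that $\bar\alpha,\bar\omega\ne0$. Under each map, the three tetrads then have the same image as multisets, and this image is not a tetrad. The values of each map are therefore linearly independent, and each map takes exactly $k=1+\operatorname{rank}M\ge2$ values.

For distinct values $a,a'$ of $\alpha$, equation (5) shows that $\langle a-a',z\rangle$ is a function of $\omega(z)$. It thus has the same distribution on the three output tetrads. If $a$ and $a'$ occupied the same row, they would agree in exactly one of its cells, and this function would vanish on exactly one tetrad. So the values of $\alpha$ occupy distinct rows, and $k\in\{2,3\}$.

If $k=2$, then $\langle a-a',z\rangle$ takes the three values $0,\pm2$. If $k=3$, then, as $z$ runs through a tetrad, the vector $(\langle a,z\rangle)_a$ runs through four sign vectors of equal parity. These remain distinct modulo $(1,1,1)$. In both cases $\omega$ takes at least $k+1$ values, which is again a contradiction. ∎

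**Theorem 4.2.** *Let $K$ and $W$ be the even and odd channels (4), with $q\in(0,\frac12)$.*

*(i) One use of $K$ and two maximally entangled qubit pairs simulate one use of $W$ exactly. In particular, $\epsilon_{\rm EA}(n,n)=0$.*

*(ii) Suppose that $(m-n)C/\sqrt{nV}\to\beta\in\mathbb R$. Then $\epsilon_{\rm EA}(m,n)$ and $\epsilon_{\rm NS}(m,n)$ both tend to $(1-2\Phi(\beta/2))^+$, whereas*
$$\epsilon_{\rm CR}(m,n)\to1-\Phi(u_\beta),\qquad\text{where}\quad\int_{-\infty}^{u_\beta}\frac{\varphi(v)}{\Phi(\beta-v)}\,dv=1.$$
*The latter limit is strictly larger for every $\beta$, and it equals $1/e$ at $\beta=0$.*

*(iii) There is a constant $c>0$, depending on $q$, such that $\epsilon_{\rm CR}(m,n)=0$ implies $m\ge(1+c)n$.*

*Proof.* (i) The magic square strategy [11] uses two entangled qubit pairs. Given $r$, it provides Alice with an even vector $u'$. Given $c$, it provides Bob with an odd vector $v'$. These always satisfy $u'_c=v'_r$.

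On input $(r,u)$, Alice sends $(r,uu')$, where the product is coordinatewise. On receiving $(c,v)$, Bob measures according to $c$ and outputs $(c,vv')$. The column $c$ is uniform and independent of Alice's data, the vector $vv'$ is odd, and $(uu')_cv_r=u_c(vv')_r$. So the output has law (4).

(ii) Here $\sigma=\tau=\sqrt V$ and $b=\beta\sqrt V$. The limit of $\epsilon_{\rm CR}$ follows from Lemma 4.1 and Theorem 3.4. At $\beta=0$ the integral equals $-\log(1-\Phi(u_0))$, so the limit is $1/e$.

Integrating (3) against $\mathsf g$ over $v\le v^*$, with $v'=b/2$, gives $\Phi(u_\beta)<2\Phi(\beta/2)$. Since also $\Phi(u_\beta)<1$, the inequality between the two stated limits is strict.

By Lemma 2.4 with $\tilde Q=Q_K$, every NS code satisfies $\mathbb P(\bar\ell>b/2)\le\Phi(\beta/2)+o(1)$. Under the target this probability tends to $1-\Phi(\beta/2)$. Hence $\liminf\epsilon_{\rm NS}\ge1-2\Phi(\beta/2)$, in agreement with (2).

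It remains to attain this bound with entanglement. The analogous fact for converting a binary symmetric channel into itself appears in [6]. For $\beta>0$, use (i). For $\beta\le0$, let $W'$ be the odd channel with parameter $q+\zeta<\frac12$, where $\zeta>0$, and let $C'$ be its capacity. Choose $\lambda$ with $\lambda(C-C')>|\beta|\sqrt V$.

The parties select $k=\lfloor\lambda\sqrt n\rfloor$ positions uniformly at random. On these they simulate $W'^{\otimes k}$ with vanishing error, by channel coding and the reverse Shannon theorem. This takes $k(C'/C+o(1))$ uses of $K$. They simulate the other $n-k$ positions exactly by (i). For large $n$, at most $m$ uses are needed in total.

Up to the vanishing error, the resulting law is uniform given the number of flipped cells, and so is the target law. The two numbers have laws $\mathrm{Bin}(n-k,q)*\mathrm{Bin}(k,q+\zeta)$ and $\mathrm{Bin}(n,q)$. By the local limit theorem, the error tends to
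$$2\Phi\Big(\frac{\lambda\zeta}{2\sqrt{q(1-q)}}\Big)-1.$$
As $\zeta\to0$ we have $(C-C')/\zeta\to\sqrt{V/(q(1-q))}$. The error can therefore be brought arbitrarily close to $2\Phi(|\beta|/2)-1$.

(iii) Suppose the claim fails. Taking products of codes and adding unused channel uses, we obtain exact CR codes with $n\to\infty$ and $m/n\to1$. Put $\delta=(|m/n-1|+n^{-1/2})^{1/2}$.

Standard binomial estimates give constants $c_1,c_2>0$ such that
$$\mathbb P(t\le nC-\delta n)\ge2p_n,\qquad \mathbb P(\ell<nC-\sqrt\delta\,n)\le e^{-c_2\delta n}=o(p_n),$$
where $p_n=e^{-c_1\delta^2n}$. The second estimate uses exactness. Since $t$ is independent of $(U,X)$, with probability tending to one we have
$$\mathbb P(\ell\ge nC-\sqrt\delta\,n,\ t\le nC-\delta n\mid U,X)\ge p_n.$$
Lemma 3.3 now gives $\ell\le nC-\delta n/2$ with probability tending to one. As $\delta\sqrt n\to\infty$, this contradicts the central limit theorem for $\ell$. ∎

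**Remark 4.1.** By (ii), the least number of uses needed for a fixed error $\epsilon\in(0,1)$ is $n+\beta_\epsilon\sqrt{nV}/C+o(\sqrt n)$. With entanglement, $\beta_\epsilon=2\Phi^{-1}(\frac{1-\epsilon}2)$ is negative. With common randomness, $\beta_\epsilon$ solves $u_\beta=\Phi^{-1}(1-\epsilon)$ and is positive for $\epsilon<1/e$. For these errors, entanglement reverses the sign of the second-order term.

## 5 A singular resource for which entanglement is not enough

When $\sigma=\tau$ and $b=0$, a code with vanishing error must turn every additional unerased bit into one more bit of information about $X$. We show that this would allow a receiver holding a noisy copy of $X$ to learn more than it is sent. The entropy estimates must be arranged with care, because an error $o(1)$ can change the entropy of a whole block by much more than $\sqrt n$.

We use four results on finite-dimensional quantum systems.

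- **(Q1)** [17] For operators $0\le S\le I$ and $T\ge0$, we have $I-(S+T)^{-1/2}S(S+T)^{-1/2}\le2(I-S)+4T$.
- **(Q2)** [18] Suppose a measurement identifies a classical variable with error probability $\eta$, and is performed with square-root Kraus operators. The resulting joint state is within trace distance $O(\sqrt\eta)$ of the state in which the outcome is correct and nothing is disturbed.
- **(Q3)** [19] If two states are within trace distance $\eta$, their conditional entropies $H(A\mid G)$ differ by at most $2\eta\log\dim A+2\log2$.
- **(Q4)** [20, 21] For every state $\rho_{RAG}$ there is a channel $\mathcal R:G\to AG$ with the following property. If a test passes with probability $p_1$ on $\rho_{RAG}$ and $p_2$ on $\mathcal R(\rho_{RG})$, then $p_1\log(1/p_2)\le I(R;A\mid G)+\log2$.

**Theorem 5.1.** *Let $K$ be a binary erasure channel and $W$ a binary symmetric channel with crossover probability $q\in(0,\frac12)$. Suppose that $V(K)/C(K)=V(W)/C(W)$ and $mC(K)-nC(W)=o(\sqrt n)$. Then*
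$$\liminf_{n\to\infty}\epsilon_{\rm EA}(m,n)>0.$$

By (2), $\epsilon_{\rm NS}(m,n)\to0$ under the same assumptions.

*Proof.* Suppose that the error of some EA codes vanishes along a subsequence. Then $\bar\ell$ and $\bar t$ have the same limit law. By Lemma 2.4, $\bar\ell\le\bar t+o(1)$ with probability tending to one. Since $\mathbb E[\arctan\bar t-\arctan\bar\ell]\to0$, it follows that
$$\bar\ell-\bar t\to0\quad\text{in probability}.\tag{6}$$

Let $J$ be the set of unerased positions, so that $t=|J|\log2$. Let $B$ be Bob's quantum system. Then $B$ is independent of $X$, and $J$ is independent of $(X,A,B)$.

*The auxiliary variable.* Obtain $X'$ by flipping each bit of $X$ independently with probability $\frac14$. Let $W'$ be the binary symmetric channel with crossover probability $q'=\frac14+\frac q2$. Put
$$\ell'=\log\big(2^nW'(Y\mid X')\big),\qquad F=C(W)-C(W'),\qquad s=1-\frac{h'(q')}{2h'(q)}.$$

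The function $c(u)=\log2-h(\frac{1-u}2)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$ has positive coefficients, so $uc'(u)/c(u)$ is strictly increasing. Comparing its values at $1-2q$ and at $(1-2q)/2$ gives
$$s>F/C(W).\tag{7}$$

Given $(X,Y)$, the distance $d(X',Y)$ has mean $n/4+d(X,Y)/2$ and variance $3n/16$. So $\ell'$ has conditional mean $nC(W')+(1-s)\bar\ell\sqrt n$ and conditional variance $O(n)$.

Fix a small $\eta>0$ and a large $M$. The events $\bar t\in[-1,0]$ and $\bar t\in[M,M+1]$ have probabilities bounded away from zero. By (6) and Chebyshev's inequality, for large $n$ they contain values $k_1$ and $k_2$ of $|J|$, respectively, such that
$$\mathbb P\big(\ell'\ge nC(W')-c_\eta\sqrt n\ \big|\ |J|=k_1\big)\ge1-\eta,\tag{8}$$
$$\mathbb P\big(\ell-\ell'\ge nF+(sM-c_\eta)\sqrt n\ \big|\ |J|=k_2\big)\ge1-\eta.\tag{9}$$
The constant $c_\eta$ does not depend on $M$.

Let $J_1\subset J_2$ be uniformly random nested sets of sizes $k_1,k_2$, and put $D=J_2\setminus J_1$. Then $|D|\log2\le(M+2)\sqrt n$. We consider a receiver who holds $X',J_1,J_2$ and $B$, but no channel output.

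*Recovering $A_{J_1}$ from a short message.* Send this receiver the image of $A_{J_1}$ under a shared uniformly random hash function with
$$L=\lceil n\exp(nF+c_\eta\sqrt n)\rceil$$
values. For $z\in\{0,1\}^{J_1}$, let $S_z$ be the measurement operator for the event that Bob's decoder, run on $(J_1,z)$, outputs a string satisfying the inequality in (8).

For fixed $y$ we have $\mathbb E[2^nW'(y\mid X')]=1$, and $B$ is independent of $(X',J_1)$. Since $k_1\log2\le nC(W)$, Markov's inequality gives
$$\sum_z\mathbb E\operatorname{tr}(\rho_BS_z)\le2^{k_1}e^{-nC(W')+c_\eta\sqrt n}\le L/n.$$

The receiver applies the square-root measurement built from those $S_z$ that have the received hash value. By (Q1) and (8), its outcome $\hat Z$ differs from $A_{J_1}$ with probability at most $2\eta+4/n\le3\eta$.

Write $G=(\hat Z,X',J_1,J_2,B)$ for the receiver's systems after this measurement. By (Q2), the state of $(X,A,G)$ is within $O(\sqrt\eta)$ of the ideal state, in which $\hat Z=A_{J_1}$ and $B$ is untouched.

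*The remaining bits have small entropy.* Fano's inequality gives
$$H(A_{J_1}\mid J_1,X',B)\le\log L+(3\eta k_1+1)\log2.$$
Reveal the coordinates of $A$ in a uniformly random order. By strong subadditivity, their successive conditional entropies given $(X',B)$ and the order are nonincreasing. So, in the ideal state, $H(A_D\mid G)$ is at most $|D|/k_1$ times the last bound.

We apply (Q3) to the short string $A_D$ and use $k_1\log2=nC(W)+O(\sqrt n)$. In the actual state this yields
$$I(X,X';A_D\mid G)\le H(A_D\mid G)\le(M+2)\sqrt n\,\Big(\frac F{C(W)}+O(\sqrt\eta)+o(1)\Big).\tag{10}$$
The first inequality holds because $A_D$ is classical.

*Guessing the remaining bits.* Consider the test that runs Bob's decoder on $J_2$, $(\hat Z,A_D)$ and $B$, and then checks the inequality in (9). On the actual state it passes with probability $p_1\ge1-O(\sqrt\eta)$.

Let $p_2$ be its passing probability on the recovered state of (Q4), with $R=(X,X')$. In that experiment, $Y$ is produced from $X'$, $B$, shared randomness, and a message with $L$ values.

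Fix the shared randomness. For each $x$ and each message, the subnormalised state of $B$ before the receiver acts is at most $\rho_B$. Therefore $\mathbb P(Y=y\mid x,x')\le r(y\mid x')$ for some function $r$ with $\sum_yr(y\mid x')=L$. Also $\mathbb E[W(y\mid X)\mid X']=W'(y\mid X')$ for every $y$. Hence $\mathbb Ee^{\ell-\ell'}\le L$, and
$$\log(1/p_2)\ge(sM-2c_\eta)\sqrt n-O(\log n).$$

Combine this with (Q4) and (10), divide by $\sqrt n$, and let $n\to\infty$. We obtain
$$(1-O(\sqrt\eta))(sM-2c_\eta)\le(M+2)\big(F/C(W)+O(\sqrt\eta)\big).$$
Letting $M\to\infty$ and then $\eta\to0$ contradicts (7). ∎

## 6 Conclusions

For the simulation of one noisy classical channel by another, common randomness, entanglement and non-signalling correlations are three different resources at second order. For the magic-square pair we found all three second-order terms, and the advantage of entanglement is linear in $n$ at zero error.

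We have not determined the entanglement-assisted limit for the pair in Theorem 5.1, only that the error does not vanish. The magic-square pair is also highly structured, and we do not know whether entanglement improves on Theorem 3.4 for generic pairs.

## Statement on the use of AI

This paper, including its proofs, was written by an AI model.

## References

[1] C. H. Bennett, P. W. Shor, J. A. Smolin, A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory* 48, 2002.

[2] M. X. Cao, N. Ramakrishnan, M. Berta, M. Tomamichel. Channel simulation: Finite blocklengths and broadcast channels. *IEEE Trans. Inf. Theory* 70, 2024.

[3] Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56, 2010.

[4] V. Lungu, A. B. Wagner, I. Kontoyiannis. Fine asymptotics for approximate simulation of symmetric channels. arXiv:2610.15877, 2026.

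[5] W. Matthews. A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes. *IEEE Trans. Inf. Theory* 58, 2012.

[6] A. Oufkir, M. Berta. Channel dichotomies. arXiv:2610.41858, 2026.

[7] T. S. Cubitt, D. Leung, W. Matthews, A. Winter. Zero-error channel capacity and simulation assisted by non-local correlations. *IEEE Trans. Inf. Theory* 57, 2011.

[8] D. Leung, L. Mančinska, W. Matthews, M. Ozols, A. Roy. Entanglement can increase asymptotic rates of zero-error classical communication over classical channels. *Commun. Math. Phys.* 311, 2012.

[9] F. Leditzky, M. A. Alhejji, J. Levin, G. Smith. Playing games with multiple access channels. *Nat. Commun.* 11, 2020.

[10] A. Atserias, L. Mančinska, D. E. Roberson, R. Šámal, S. Severini, A. Varvitsiotis. Quantum and non-signalling graph isomorphisms. *J. Combin. Theory Ser. B* 136, 2019.

[11] G. Brassard, A. Broadbent, A. Tapp. Quantum pseudo-telepathy. *Found. Phys.* 35, 2005.

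[12] M. Gastpar, B. Rimoldi, M. Vetterli. To code, or not to code: Lossy source–channel communication revisited. *IEEE Trans. Inf. Theory* 49, 2003.

[13] Z. Reznic, M. Feder, R. Zamir. Distortion bounds for broadcasting with bandwidth expansion. *IEEE Trans. Inf. Theory* 52, 2006.

[14] Y. Kochman, O. Ordentlich, Y. Polyanskiy. A lower bound on the expected distortion of joint source-channel coding. *IEEE Trans. Inf. Theory* 66, 2020.

[15] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

[16] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.

[17] M. Hayashi, H. Nagaoka. General formulas for capacity of classical-quantum channels. *IEEE Trans. Inf. Theory* 49, 2003.

[18] A. Winter. Coding theorem and strong converse for quantum channels. *IEEE Trans. Inf. Theory* 45, 1999.

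[19] A. Winter. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.* 347, 2016.

[20] F. G. S. L. Brandão, A. W. Harrow, J. Oppenheim, S. Strelchuk. Quantum conditional mutual information, reconstructed states, and state redistribution. *Phys. Rev. Lett.* 115, 2015.

[21] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.* 352, 2017.

[22] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Ann. of Math.* 171, 2010.

[23] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[24] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory* 32, 1986.

## A Appendix: Additional lemmas

For $Z$ with a product law, let $Z^R$ be obtained by redrawing the coordinates in $R$ independently.

**Lemma A.1.** *Let $Z$ have a product law on $\mathcal Z^m$ whose factors have all atoms at least $\kappa>0$. Let $F:\mathcal Z^m\to\mathcal F$, and put $\mathsf S(R)=\mathbb P(F(Z)\ne F(Z^R))$.*

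*(i) $\mathsf S$ is monotone under inclusion.*

*(ii) For each $c>0$ there is $c'>0$, and for each $\zeta\in(0,1)$ there is $\iota>0$, such that the following holds. If $\mathsf S([m])\ge c$ and $\max_j\mathsf S(\{j\})<\iota$, then $\mathbb E\,\mathsf S(R)\ge c'\sqrt\zeta$ for a $\zeta$-random set $R$. Here $c'$ depends only on $c$ and $|\mathcal F|$, and $\iota$ only on these, $\zeta$ and $\kappa$.*

*Proof.* Part (i) follows from $\mathsf S(R)=\sum_{\theta\in\mathcal F}\mathbb E\operatorname{Var}(\mathbb I\{F=\theta\}\mid Z_{R^c})$.

For (ii), some indicator $\mathbb I\{F=\theta\}$ has variance at least $c/|\mathcal F|$, and all its influences are below $\iota$. We use the Majority is Stablest theorem for finite product spaces [22]. It states that $\mathbb P(F(Z)=F(Z^R)=\theta)$ is at most the probability that two standard normal variables of correlation $1-\zeta$ both lie in a half-line of measure $\mathbb P(F=\theta)$, plus a term that vanishes as $\iota\to0$, uniformly for fixed $\zeta$ and $\kappa$.

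The endpoint of that half-line is bounded in terms of $c/|\mathcal F|$. The two normal variables therefore lie on opposite sides of it with probability at least a constant times $\sqrt\zeta$. ∎

**Lemma A.2.** *Let $X$ take values in $\mathcal X^n$, and let $G$ be a discrete random variable.*

*(i) If $T_s$ is an $s$-random subset of $[n]$, independent of $(X,G)$, then*
$$H(X\mid G)=\int_0^1\sum_iH(X_i\mid X_{T_s\setminus i},G)\,ds,$$
*and the integrand is nonincreasing in $s$.*

*(ii) If $A=f(X)$, and $Z$ has law $K_A$ given $(X,G)$, then*
$$\sum_j\mathbb E\big\|\mathbb P(Z_j\in\cdot\mid G,Z_{\sim j})-K_{A_j}\big\|^2\le2I(X;Z\mid G).$$

*Proof.* For (i), order the coordinates by independent uniform times in $[0,1]$ and use the chain rule. For (ii), Pinsker's inequality bounds the left side by $2\sum_j[H(Z_j\mid G,Z_{\sim j})-H(Z_j\mid A_j)]$. This is at most $2[H(Z\mid G)-H(Z\mid X)]$. ∎

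**Proof of Lemma 3.1.** The posterior of each $X_i$ will be shown to lie near the finite set $\mathcal F$ and to be very stable under channel noise. If it depends on the noise at all, Lemma A.1 shows that a single output letter can move it from one point of $\mathcal F$ to another, and such a move yields a match. To control correlations we reveal a random subset of coordinates, as in [23].

Put $A=f(X)$. Marton's inequality [24] states that a law at relative entropy $\delta$ from a product law on $m$ coordinates can be coupled to it at expected Hamming distance at most $\sqrt{m\delta/2}$. Applying it conditionally on $X$, we obtain $Z$ with law $K_A$ given $X$, and with $\mathbb E\,d(Z,\tilde Z)=o(n)$.

We repeatedly use Fano's inequality in the following form: expected distance $o(n)$ implies conditional entropy $o(n)$. In particular, $H(\tilde Z\mid Z)=o(n)$. All resampling of $Z$ is done conditionally on $X$. We write $\kappa=\min_{a,z}K(z\mid a)$, the minimum being over single letters.

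*Step 1: The posteriors lie near $\mathcal F$.* Let $\Theta_i=\theta_{g_i(\tilde Z)}$ and $\Lambda=\sum_i\mathbb E\log(1/\Theta_i(X_i))$. The hypotheses give $H(X)=n\log|\mathcal X|-o(n)$ and $\Lambda\le H(X)-mC(K)+o(n)$. Since $I(X;Z)\le mC(K)$,
$$H(X\mid Z,\tilde Z)\le\Lambda\le H(X\mid Z)+o(n)\le H(X\mid Z,\tilde Z)+o(n).\tag{11}$$

Let $H_s$ and $\tilde H_s$ be the integrands of Lemma A.2(i) for $G=Z$ and $G=(Z,\tilde Z)$. Both are nonincreasing, and $\tilde H_s\le\min\{H_s,\Lambda\}$. By (11), both have integral $\Lambda+o(n)$. For fixed $s\in(0,1)$ it follows that
$$\tilde H_s=\Lambda-o(n),\qquad H_s\le\frac1s\int_0^sH_r\,dr\le\Lambda+o(n).$$

Write $\pi_i^T(z)=\mathbb P(X_i\in\cdot\mid X_{T\setminus i},Z=z)$, and consider also the posterior of $X_i$ given $(X_{T_s\setminus i},Z,\tilde Z)$. Its expected relative entropies from $\Theta_i$ and from $\pi_i^{T_s}(Z)$, summed over $i$, are $\Lambda-\tilde H_s$ and $H_s-\tilde H_s$. Pinsker's inequality therefore gives $\sum_i\mathbb E\|\pi_i^{T_s}(Z)-\Theta_i\|=o(n)$.

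Let $S$ be an independent $\frac12$-random subset of $[n]$. Let $F_i(z)$ be the element of $\mathcal F$ nearest to $\pi_i^S(z)$, with a fixed rule for ties. Then
$$\sum_i\mathbb P(F_i(Z)\ne\Theta_i)=o(n),\qquad\sum_i\mathbb E\|\pi_i^{T_s}(Z)-F_i(Z)\|=o(n).\tag{12}$$
This holds for each fixed $s\in(0,1)$, however $S$ and $T_s$ are coupled to each other.

*Step 2: Stability.* Let $R\subset[m]$ be random and independent of $Z$ given $(X,S)$. We claim that
$$\sum_i\mathbb P\big(F_i(Z)\ne F_i(Z^R)\big)\le c_0\,I(X;Z^R\mid Z)+o(n),\tag{13}$$
where $c_0$ depends only on $\mathcal F$.

Take $T_s$ independent of everything else. Given $(X,S)$, the pair $(Z,Z^R)$ is exchangeable. Compare both $\pi_i^{T_s}(Z)$ and $\pi_i^{T_s}(Z^R)$ with the posterior given $(X_{T_s\setminus i},Z,Z^R)$. Pinsker's inequality and Lemma A.2(i) give
$$\int_0^1\sum_i\mathbb E\big\|\pi_i^{T_s}(Z)-\pi_i^{T_s}(Z^R)\big\|^2\,ds\le8I(X;Z^R\mid Z).$$
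By (12) and dominated convergence, replacing $\pi_i^{T_s}$ by $F_i$ changes the left side by $o(n)$. As $\mathcal F$ is finite, (13) follows.

*Step 3: Influential coordinates.* In this step and the next we prove that
$$\sum_i\mathbb P\big(F_i(Z)\ne F_i(Z^{[m]})\big)=o(n).\tag{14}$$
Suppose instead that the sum is at least $2cn$ along a subsequence, for some $c>0$.

Given $(X,S)$, let $\mathsf S_i$ be the set function of Lemma A.1 for $F_i$. The expected number of $i$ with $\mathsf S_i([m])\ge c$ is at least $cn$.

For an independent $\zeta$-random set $R$, the mutual information in (13) is at most $\zeta m\log|\mathcal Z|$. By Markov's inequality, the expected number of $i$ with $\mathbb E_R\mathsf S_i(R)\ge c'\sqrt\zeta$ is $O(n\sqrt\zeta)+o(n)$. Fix $\zeta$ so that this is below $cn/2$. By Lemma A.1(ii), the expected number of $i$ with $\max_j\mathsf S_i(\{j\})\ge\iota$ is then at least $cn/2$.

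The function $F_i$ does not depend on whether $i\in S$, so in expectation half of these indices lie outside $S$. For each such $i\notin S$, let $j(i)$ be the first $j$ with $\mathsf S_i(\{j\})\ge\iota$.

Now let $R$ be the set of $j$ with more than $k$ preimages, so that $|R|\le n/k$. Then $I(X;Z^R\mid Z)\le H(Z^R\mid Z)$ is an arbitrarily small multiple of $n$ when the constant $k$ is large. If $j(i)\in R$, then $\mathsf S_i(R)\ge\iota$ by Lemma A.1(i). By (13), we can therefore fix $k$ so that the expected number of such $i$ is at most $cn/8$. Delete them.

We are left with a partial map $j(\cdot)$ on $[n]\setminus S$. It is determined by $(X,S)$, it is at most $k$-to-one, and its domain has expected size at least $cn/8$.

*Step 4: Extracting a match.* Define
$$w_{ij}=\mathbb P\big(j(i)=j\mid S,X_S,Z_{\sim j}\big),$$
which vanishes for $i\in S$. Conditioning also on $Z_j$ multiplies any conditional probability of an event determined by $(X,S)$ by a factor of at least $\kappa$. Hence
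$$\sum_iw_{ij}\le k,\qquad\sum_jw_{ij}\le\kappa^{-1}.\tag{15}$$

Let $\nu_{ij}$ indicate that $F_i$ is a nonconstant function of $z_j$ when the other coordinates equal $Z_{\sim j}$. It is determined by $(S,X_S,Z_{\sim j})$. By Step 3,
$$\sum_{i,j}\mathbb E[w_{ij}\nu_{ij}]=\sum_{i,j}\mathbb P(j(i)=j,\ \nu_{ij}=1)\ge c\iota n/8.\tag{16}$$

Fix $s\in[\frac34,1)$. Enlarge $S$ to an $s$-random set $T$ by adding each remaining index independently with probability $2s-1$. Put
$$\psi_j^T=\mathbb P(Z_j\in\cdot\mid X_T,Z_{\sim j}),\qquad e_{ij}=\|\pi_i^T(Z)-F_i(Z)\|+\|\psi_j^{T\cup i}-K_{A_j}\|.$$
An index $i\notin S$ belongs to $T$ with probability at least $\frac12$, independently of everything else. Together with (15), this gives
$$\sum_{i,j}\mathbb E[w_{ij}e_{ij}]\le\kappa^{-1}\sum_i\mathbb E\|\pi_i^T(Z)-F_i(Z)\|+2k\sum_j\mathbb E\|\psi_j^T-K_{A_j}\|.$$
The first sum on the right is $o(n)$ by (12). The second is at most $\sqrt{2mn(1-s)\log|\mathcal X|}$, by Lemma A.2(ii) and the bound $I(X;Z\mid X_T)\le(1-s)n\log|\mathcal X|$.

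Let $\mathcal H_{ij}=(S,T\setminus i,X_{T\setminus i},Z_{\sim j})$, which determines $w_{ij}$ and $\nu_{ij}$. Given $\xi>0$, take $s$ close to $1$ and then $n$ large. Comparison with (16) yields $i$, $j$ and a value of $\mathcal H_{ij}$ for which
$$\nu_{ij}=1,\qquad\mathbb E[e_{ij}\mid\mathcal H_{ij}]\le\xi.$$

Let $P$ be the joint law of $(X_i,Z_j)$ given this value, and let $\phi:\mathcal Z\to\mathcal F$ be the nonconstant map $z_j\mapsto F_i$. The two conditional laws of $P$ are $\pi_i^T$ and $\psi_j^{T\cup i}$. Hence $P(z)\ge\kappa$ for every $z$, and
$$\sum_zP(z)\,\|P(\cdot\mid z)-\phi(z)\|+\sum_xP(x)\min_a\|P(\cdot\mid x)-K_a\|\le\xi.$$

Let $\xi\to0$ along a sequence on which $\phi$ is fixed and $P$ converges. In the limit, $P(\cdot\mid z)=\phi(z)\in\mathcal F$ for every $z$. These posteriors are positive, so $P(x)>0$ for every $x$. Therefore $P(\cdot\mid x)=K_{\alpha(x)}$ for some map $\alpha$, which is nonconstant because $\phi$ is. This is a match, contrary to assumption, and (14) is proved.

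*Step 5: Recovering the input.* Put $\bar\Theta=(F_i(Z^{[m]}))_i$. Given $X$, it is independent of $(Z,\tilde Z)$. By (12) and (14), $\mathbb E\,d(\Theta,\bar\Theta)=o(n)$. Consequently $H(\Theta\mid X)=H(\Theta\mid X,\bar\Theta)=o(n)$. By (11),
$$H(X\mid\bar\Theta)\le H(X\mid\Theta)+o(n)\le\Lambda+o(n),$$
$$H(X\mid Z,\bar\Theta)\ge H(X\mid Z,\tilde Z)-H(\bar\Theta\mid\Theta)\ge\Lambda-o(n).$$
Thus $I(X;Z\mid\bar\Theta)=o(n)$.

The rows of $K$ are distinct, so Lemma A.2(ii) shows that $A$ can be estimated from $(\bar\Theta,Z)$ with $o(n)$ expected errors. Therefore
$$H(A\mid\Theta)\le H(\bar\Theta\mid\Theta)+I(X;Z\mid\bar\Theta)+H(A\mid\bar\Theta,Z)=o(n).$$
Markov's inequality, applied to the conditional self-informations, now gives lists $\mathcal L(\cdot)$ and $\mathcal L'(\cdot)$ of size $e^{o(n)}$ such that $A\in\mathcal L(\Theta)$ and $\Theta\in\mathcal L'(X)$ with probability tending to one. Let $\hat a(\tilde Z)$ maximise $K(\tilde Z\mid a')$ over $a'\in\mathcal L(\Theta)$.

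Fix $\eta>0$. Call $(x,z)$ *bad* if some $a'\in\bigcup_{\theta\in\mathcal L'(x)}\mathcal L(\theta)$ satisfies
$$d(a',f(x))>\eta m,\qquad K(z\mid a')\ge K(z\mid f(x)).$$
The union depends only on $x$ and has size $e^{o(n)}$. By the Bhattacharyya bound, the bad set has probability at most $e^{-c_3\eta m+o(n)}$ under $|\mathcal X|^{-n}K(z\mid f(x))$, for some $c_3>0$.

Since $\mu$ is at relative entropy $o(n)$ from this law, the $\mu$-probability of the bad set tends to zero. Hence $d(\hat a(\tilde Z),A)\le\eta m$ with probability tending to one. As $\eta$ is arbitrary, the lemma follows. ∎
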